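\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\def\Tr{\mathrm{Tr}\,}
\def\<{\langle}
\def\>{\rangle}
\def\supp{\mathrm{supp}\,}
\def\ad{\mathrm{ad}}
\def\loc{\mathrm{loc}}
\def\eps{\varepsilon}
\def\ot{\otimes}
\def\bZ{\mathbb{Z}}
\def\bC{\mathbb{C}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\ \vskip 1cm
\centerline{\LARGE\bf A limit relation for entropy}\bigskip
\centerline{\LARGE\bf in interacting quantum spin systems}
\bigskip\bigskip

\begin{quote}
{\bf Abstract:} Csisz\'ar, Hiai and Petz showed that the entropy gained by forgetting the position of a defect in a product state tends to the relative entropy. We extend this to local perturbations of Gibbs states of finite dimensional spins, at every positive temperature, assuming a uniform bound on the interaction strength $\sum_{X\ni x}|X|\,\|h_X\|$. This proves the lattice version of a conjecture of Di\'osi. For $k$-body interactions on $n$ sites the error is $O(n^{-\kappa})$, with $\kappa$ of order $\min\{1,1/\beta\}$ at inverse temperature $\beta$. A two-dimensional example shows that this order of $\kappa$ is optimal. For translation invariant systems we also find the exact $1/n$ term when the interaction is commuting, of finite range in one dimension, or $k$-body at high temperature.
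\end{quote}
\bigskip

\section{Introduction}

Let $\rho_0$ and $\rho_1$ be $d\times d$ density matrices. Write $R_n$ for the uniform mixture of the $n$-fold tensor products in which one factor is $\rho_0$ and the others are $\rho_1$. Csisz\'ar, Hiai and Petz \cite{CHP} proved that
\begin{equation}\label{E:chp}
S(R_n)-(n-1)S(\rho_1)-S(\rho_0)\to S(\rho_0\|\rho_1)\qquad(n\to\infty),
\end{equation}
as predicted by Di\'osi, Feldmann and Kosloff \cite{DFK}. Here $S(\sigma)=-\Tr\sigma\log\sigma$ is the von Neumann entropy and $S(\sigma\|\rho)=\Tr\sigma(\log\sigma-\log\rho)$ is the relative entropy, which is $+\infty$ unless $\supp\sigma\le\supp\rho$. Their standard properties can be found in \cite{OP}.

Relation (\ref{E:chp}) describes a reservoir of non-interacting molecules. Di\'osi \cite{Di} conjectured that it survives arbitrarily strong interactions. Let $\rho$ be the Gibbs state, at inverse temperature $\beta$, of a translation invariant Hamiltonian $H$ in a periodic box. A local unitary $U$ produces the state $\sigma=U\rho U^*$ and performs the work $W=\Tr H(\sigma-\rho)$, and one has $S(\sigma\|\rho)=\beta W$. If $R$ is the average of $\sigma$ over all translations, the conjecture says that
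\begin{equation}\label{E:conj}
S(R)-S(\rho)-\beta W\to0
\end{equation}
as the box grows. The argument in \cite{Di} is heuristic. It imitates \cite{CHP} and treats $\rho^{-1/2}\sigma\rho^{-1/2}$ as a bounded local operator. We know of no rigorous proof for interacting systems.

The quantitative work on (\ref{E:chp}) known to us concerns independent sites. The mixture $R_n$ is a special case of the one in the convex split lemma of Anshu, Devabathini and Jain \cite{ADJ}, which bounds the error by $O(1/n)$ when $\supp\rho_0\le\supp\rho_1$. Sharper dimension-free bounds are due to Cheng, Gao, Hirche, Huang and Liu \cite{CGHHL}. Exact identities for quadratic divergences were found by Gour \cite{Go} and by Shteyner, Gangwar and Gour \cite{SGG}.

In Section 2 we prove (\ref{E:conj}) for lattice systems of finite dimensional spins whose interaction satisfies the summability condition (\ref{E:J}) below. Temperature and lattice dimension are arbitrary. No decay of correlations is assumed, so critical points and coexisting phases are included. The result is a finite-volume inequality for general local channels, and it gives a polynomial rate for $k$-body interactions. In place of the law of large numbers used in \cite{CHP}, the proof has a commutator identity. Di\'osi formulated his conjecture for continuum gases and liquids, and these are not treated here.

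Section 3 concerns the true size of the error. In three classes of translation invariant systems we find the exact $1/n$ term, and this refines (\ref{E:chp}) itself. In contrast, a nearest neighbour model on the square lattice has error at least $n^{-c/\beta}$ at low temperature. In that model the operator of the heuristic argument is not bounded uniformly in the volume. Section 4 returns to channels and characterizes the codes of bounded weight for which the limit theorem of \cite{CHP} holds when the relative entropy is finite.

\section{An analytic proof for interacting spins}

Let $\Lambda$ be a finite set of sites, each carrying the space $\bC^d$. The Hamiltonian is $H=\sum_X h_X$, where $h_X$ is self-adjoint and supported in the non-empty set $X\subset\Lambda$. We assume that
\begin{equation}\label{E:J}
\sum_{X\ni x}|X|\,\|h_X\|\le J\qquad(x\in\Lambda),
\end{equation}
and put $\rho:=e^{-\beta H}/\Tr e^{-\beta H}$, with $0<\beta,J<\infty$. Bounded finite range interactions on a lattice satisfy (\ref{E:J}) uniformly in $\Lambda$. So do summable pair interactions, including those of mean-field type.

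Let $(p_a)$ be a finite probability distribution. For each $a$ let $\Phi_a$ be a quantum channel acting on a set $X_a$ of at most $\ell$ sites. Put
$$
\sigma_a:=\Phi_a(\rho)=\sum_{j=1}^{d^{2\ell}}K_{aj}\rho K_{aj}^*,\qquad
R:=\sum_ap_a\sigma_a,
$$
where the Kraus operators $K_{aj}$ are supported in $X_a$ and $\sum_jK_{aj}^*K_{aj}=I$. The small parameter is the largest probability that a given site is touched,
$$
\eps:=\max_{x\in\Lambda}\sum_{a:\,x\in X_a}p_a .
$$
We suppose $\eps>0$, since otherwise $R=\rho$. The definitions give
\begin{equation}\label{E:ident}
S(R)-\sum_ap_aS(\sigma_a)=\sum_ap_aS(\sigma_a\|\rho)-S(R\|\rho).
\end{equation}
Thus, as in \cite{CHP}, the error in the limit relation is $S(R\|\rho)\ge0$.

\begin{thm}\label{T:1}
Assume (\ref{E:J}) and $|X_a|\le\ell$ for all $a$.
\begin{itemize}
\item[(a)] Without further hypotheses,
$$
S(R\|\rho)\le\frac{C}{1+\log(1/\eps)}.
$$
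\item[(b)] If $h_X=0$ for $|X|>k$, then $S(R\|\rho)\le C\eps^\kappa$ whenever $0<\kappa\le1$ and $\kappa<1/(2k\beta J)$.
\item[(c)] If the $h_X$ commute with each other, or if $\Lambda$ is a chain or a ring and $h_X=0$ for $\mathrm{diam}\,X>k$, then $S(R\|\rho)\le C\eps$.
\end{itemize}
The constant $C$ depends only on $d$, $\ell$, $\beta J$, and on $k$ and $\kappa$ where these occur.
\end{thm}

We speak of the \emph{homogeneous case} when $\Lambda=(\bZ/L\bZ)^\nu$, $H$ is translation invariant, the channels $\Phi_x$ ($x\in\Lambda$) are the translates of one channel $\Phi_0$, and $p_x=1/n$ with $n:=|\Lambda|$. Then $\eps\le\ell/n$. For fixed $d,\ell,\beta,J$, part (a) and (\ref{E:ident}) give
$$
S(R)-S(\sigma_0)-S(\sigma_0\|\rho)\to0\qquad(n\to\infty).
$$
For a unitary channel this is (\ref{E:conj}). To obtain (\ref{E:chp}) when $\supp\rho_0\le\supp\rho_1$, restrict to the support of $\rho_1$, take $\beta=1$ and only the one-site terms $h_{\{x\}}=-\log\rho_1$, and let $\Phi_x$ replace the state of site $x$ by $\rho_0$.

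The factor $|X|$ in (\ref{E:J}) cannot be omitted. For $H=\mathrm{Diag}(1,-1)^{\ot n}$ and spin flips $\Phi_x$, all the $\sigma_x$ coincide, and $S(R\|\rho)=2\beta\tanh\beta$ for every $n$.

Four lemmas precede the proof. The letter $C$ denotes constants with the dependence allowed in the theorem, and its value may change from line to line.

We measure locality in two standard ways. Let $\partial_x(A)$ be the supremum of $\|[U,A]\|$ over the unitaries $U$ at site $x$, and put
$$
\partial(A):=\sum_x\partial_x(A),\qquad \tn{A}:=\|A\|+\partial(A).
$$
Furthermore, let $\|A\|_\loc$ be the infimum of $\sum_X(1+2|X|)\|A_X\|$ over all decompositions $A=\sum_XA_X$ with $A_X$ supported in $X$. Both norms are invariant under taking adjoints, $\|\cdot\|_\loc$ is submultiplicative, and $\tn{A}\le\|A\|_\loc$. If $B$ is supported in $X$, then
\begin{equation}\label{E:comm}
\|[A,B]\|\le2\|B\|\sum_{x\in X}\partial_x(A).
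\end{equation}
Indeed, let $E_x(A)$ be the Haar average of $UAU^*$ over the unitaries at $x$. The maps $E_x$ are contractions and $\|A-E_x(A)\|\le\partial_x(A)$. So $(\prod_{x\in X}E_x)(A)$, which commutes with $B$, is within $\sum_{x\in X}\partial_x(A)$ of $A$. It follows from (\ref{E:comm}) that
\begin{equation}\label{E:avg}
\sum_ap_a\|[A,K_{aj}]\|\le2\eps\,\partial(A)
\end{equation}
for all $A$ and $j$.

For complex $z$ we write
$$
A(z):=e^{i\beta zH}Ae^{-i\beta zH}=\rho^{-iz}A\rho^{iz}.
$$
The first two lemmas are versions of classical estimates of Lieb and Robinson \cite{LR}, Robinson \cite{Ro} and Araki \cite{Ar}. We prove them in the form needed.

\begin{lemma}\label{L:LR}
For real $t$ we have $\tn{A(t)}\le e^{4\beta J|t|}\tn{A}$.
\end{lemma}

\begin{proof}
By symmetry let $t\ge0$. Put $H_x:=\sum_{X\ni x}h_X$ and let $U$ be a unitary at $x$. Since $U$ commutes with $H-H_x$, the function $D(t):=[U,A(t)]$ satisfies
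$$
D'(t)=i\beta[H-H_x,D(t)]+i\beta[U,[H_x,A(t)]].
$$
The first term generates an isometric flow. Hence (\ref{E:comm}) gives
$$
\partial_x(A(t))\le\partial_x(A)+4\beta\int_0^t\sum_{X\ni x}\|h_X\|\sum_{y\in X}\partial_y(A(s))\,ds .
$$
Summing over $x$ and using (\ref{E:J}), we get $\partial(A(t))\le\partial(A)+4\beta J\int_0^t\partial(A(s))\,ds$. Gronwall's inequality and $\|A(t)\|=\|A\|$ finish the proof.
\end{proof}

\begin{lemma}\label{L:an}
Let $K$ be one of the operators $K_{aj}$. Then $\|K'(t)\|+\|K''(t)\|\le C$ for real $t$. Moreover,
\begin{equation}\label{E:tau}
\|K(z)\|_\loc\le C\qquad(|z|\le\tau)
\end{equation}
holds with $\tau=0$ in case (a) of Theorem \ref{T:1}, with any fixed $\tau<1/(2k\beta J)$ in case (b), and with $\tau=1$ in case (c). Here $C$ may also depend on $\tau$.
\end{lemma}

\begin{proof}
Let $X:=X_a$ and let $H^X$ be the sum of those $h_Z$ for which $Z$ meets $X$. Then $\|K\|_\loc\le1+2\ell$, $\|H^X\|_\loc\le3\ell J$ and $[H,K]=[H^X,K]$. Therefore $\|[H,K]\|_\loc\le6\ell(1+2\ell)J$. By (\ref{E:comm}), $\|[H,A]\|\le2J\partial(A)$ for every $A$. These estimates bound the two derivatives and settle case (a).

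In case (b), $\ad_H^m(K)$ is a sum of nested commutators, each supported on at most $k(\ell+m)$ sites. By induction their norms add up to at most $\prod_{j=0}^{m-1}2kJ(\ell+j)$. The power series of $K(z)$ gives
$$
\|K(z)\|_\loc\le\sum_{m\ge0}\big(1+2k(\ell+m)\big)\binom{\ell+m-1}{m}(2k\beta J\tau)^m<\infty .
$$

If the $h_Z$ commute, then $K(z)=e^{i\beta zH^X}Ke^{-i\beta zH^X}$, and so $\|K(z)\|_\loc\le(1+2\ell)e^{6\ell\beta J}$ for $|z|\le1$.

On a chain or a ring let $Z_j$ be the set of sites within distance $jk$ of $X$. Then $|Z_j|\le b_j:=\ell(2jk+1)$ and $|Z_{j+1}\setminus Z_j|\le2\ell k$. Suppose that $A$ is supported in $Z_j$. The terms of $H$ inside $Z_j$ contribute to $[H,A]$ an operator supported in $Z_j$, of norm at most $2Jb_j\|A\|$. The other contributing terms meet $Z_{j+1}\setminus Z_j$. They give an operator supported in $Z_{j+1}$, of norm at most $4\ell kJ\|A\|$. Consequently $\ad_H^m(K)=\sum_{j=0}^mA_{mj}$, where $A_{mj}$ is supported in $Z_j$ and
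$$
\|A_{mj}\|\le\binom mj(4\ell kJ)^j(2Jb_j)^{m-j}.
$$
For $|z|\le1$ we obtain
$$
\|K(z)\|_\loc\le\sum_{j\ge0}(1+2b_j)\frac{(4\ell k\beta J)^j}{j!}\,e^{2\beta Jb_j},
$$
and this series converges.
\end{proof}

The next lemma is the reason why no assumption on correlations is needed. Up to commutators, the second moment of the mixture is controlled by the normalization of the Kraus operators alone.

\begin{lemma}\label{L:col}
Let $A_{aj}$ be matrices with $\sum_jA_{aj}^*A_{aj}\le\lambda I$ for each $a$, and let $T:=\sum_{a,j}p_aA_{aj}\rho A_{aj}^*$. Then
$$
\Tr T^2\rho^{-1}\le\lambda^2+\lambda\sum_{a,b,j,j'}p_ap_b
\Big(\|[A_{aj},A_{bj'}]\|+\|[A_{aj}(-i)^*,A_{bj'}]\|\Big).
$$
\end{lemma}

\begin{proof}
Put $A:=A_{aj}$, $B:=A_{bj'}$ and $\tilde A:=A(-i)^*=\rho A^*\rho^{-1}$. Since $\tilde A\rho=\rho A^*$,
\begin{align*}
\Tr(A\rho A^*)\rho^{-1}(B\rho B^*)
&=\Tr\rho B^*A\tilde AB\\
&=\Tr\rho B^*AB\tilde A+\Tr\rho B^*A[\tilde A,B]\\
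&=\Tr\rho A^*B^*AB+\Tr\rho B^*A[\tilde A,B]\\
&=\Tr\rho A^*B^*BA+\Tr\rho A^*B^*[A,B]+\Tr\rho B^*A[\tilde A,B].
\end{align*}
The sum of the first term over $j'$ and then over $j$ is at most $\lambda^2$. For the other two terms use $\|A\|\,\|B\|\le\lambda$. Then average with the weights $p_ap_b$.
\end{proof}

At low temperature $K_{aj}(-i)$ need not be bounded uniformly in $\Lambda$, so we remove the high frequencies from the Kraus operators. Regularizing imaginary time evolution by a Gaussian operator Fourier transform is an idea we take from Chen and Rouz\'e \cite{CR}.

\begin{lemma}\label{L:fil}
Assume (\ref{E:tau}) with $0\le\tau<1$, fix $0<\theta<1$, and put $\eta(u):=\min\{u^{-2},e^{-\theta\tau u}\}$. For every $u\ge1$ there are matrices $K_{aj}^u$ such that
\begin{itemize}
\item[(i)] $\|K_{aj}-K_{aj}^u\|\le C\eta(u)$,
\item[(ii)] $\tn{K_{aj}^u(is)}\le Cue^{(1-\tau)u}$ for $-1\le s\le1$,
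\item[(iii)] $\sum_ap_a\|[A,K_{aj}^u]\|\le C\eps\tn{A}$ for all $A$ and $j$.
\end{itemize}
Here $C$ may also depend on $\tau$ and $\theta$, but not on $u$.
\end{lemma}

\begin{proof}
Choose a smooth function $0\le\chi\le1$ which equals $1$ on $[-\theta,\theta]$ and vanishes outside $[-1,1]$. The Schwartz function $\phi(t):=\frac1{2\pi}\int\chi(\omega)e^{-i\omega t}d\omega$ satisfies $\int\phi(t)\,dt=1$ and $\int t\phi(t)\,dt=0$. For $K=K_{aj}$ put
$$
G_\omega:=\frac1{2\pi}\int e^{-t^2-i\omega t}K(t)\,dt .
$$
Fourier inversion gives $K=\int G_\omega\,d\omega$. Define
\begin{equation}\label{E:Ku}
K^u:=\int\chi(\omega/u)\,G_\omega\,d\omega=\int u\phi(ut)\,e^{-t^2}K(t)\,dt .
\end{equation}

We have $G_\omega(is)=\frac1{2\pi}\int e^{-t^2-i\omega t}K(t+is)\,dt$. The function $K(z)$ is entire and, $\Lambda$ being finite, bounded on horizontal strips. So we may shift the contour and replace $t$ by $t+i(s'-s)$, where $s':=-\tau\,\mathrm{sgn}\,\omega$. Lemma \ref{L:LR} and (\ref{E:tau}) then yield, for $|s|\le1$,
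\begin{equation}\label{E:G}
\tn{G_\omega(is)}\le\frac{e^{4+\omega(s'-s)}}{2\pi}\,\tn{K(is')}\int e^{-t^2+4\beta J|t|}\,dt
\le Ce^{(|s|-\tau)|\omega|}.
\end{equation}
Integration over $|\omega|\le u$ gives (ii).

If $\tau>0$, integrating (\ref{E:G}) with $s=0$ over $|\omega|\ge\theta u$ gives $\|K-K^u\|\le Ce^{-\theta\tau u}$. For any $\tau$, the second derivative of $e^{-t^2}K(t)$ has norm at most $C$ by Lemma \ref{L:an}. Taylor's formula at $t=0$ in the last integral of (\ref{E:Ku}) therefore gives
$$
\|K-K^u\|\le C\int u|\phi(ut)|\,t^2\,dt\le Cu^{-2}.
$$
This proves (i).

Finally, $\|[A,K(t)]\|=\|[A(-t),K]\|$. By (\ref{E:avg}) and Lemma \ref{L:LR}, the sum in (iii) is at most
$$
2\eps\tn{A}\int u|\phi(ut)|\,e^{-t^2+4\beta J|t|}\,dt
\le2\eps\tn{A}\,e^{4\beta^2J^2}\int|\phi(t)|\,dt ,
$$
as required.
\end{proof}

Two facts about the relative entropy will be used. Jensen's inequality, applied in the eigenbases of $R$ and $\rho$, gives
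\begin{equation}\label{E:jen}
S(R\|\rho)\le\log\Tr R^2\rho^{-1}
\end{equation}
for every density $R$. Frenkel's integral formula \cite{Fr}, in the form given by Hirche and Tomamichel \cite{HT}, states that
$$
S(R\|\rho)=\int_1^\infty\Big(\frac1\gamma\Tr(R-\gamma\rho)_++\frac1{\gamma^2}\Tr(\rho-\gamma R)_+\Big)d\gamma .
$$
After the substitution $\gamma\mapsto1/\gamma$ in the second term, it reads
\begin{equation}\label{E:fr}
S(R\|\rho)=\int_0^\infty F_R(\gamma)\,\frac{d\gamma}{\gamma},\qquad
F_R(\gamma):=\frac{\|R-\gamma\rho\|_1-|1-\gamma|}{2}.
\end{equation}
Here $F_R(\gamma)=\Tr(R-\gamma\rho)_+$ for $\gamma\ge1$, and $F_R(\gamma)=\Tr(\gamma\rho-R)_+\le\gamma$ for $0\le\gamma\le1$.

\begin{proof}[Proof of Theorem \ref{T:1}]
In case (c), and in case (b) with $\kappa=1$, the bound (\ref{E:tau}) holds with $\tau=1$. Apply Lemma \ref{L:col} with $A_{aj}=K_{aj}$ and $\lambda=1$. By (\ref{E:avg}) we get $\Tr R^2\rho^{-1}\le1+C\eps$, and (\ref{E:jen}) gives the claim.

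In case (a) take $\tau=0$ and $\theta=1/2$. In case (b) with $\kappa<1$ choose $\tau$ and $\theta$ so that
$$
\kappa<\theta\tau<\tau<\min\{1,1/(2k\beta J)\}.
$$
With the matrices of Lemma \ref{L:fil} put $T_u:=\sum_{a,j}p_aK_{aj}^u\rho(K_{aj}^u)^*$. By (i),
$$
\|T_u-R\|_1\le C\eta(u),\qquad\sum_j(K_{aj}^u)^*K_{aj}^u\le(1+C\eta(u))I .
$$
By (ii),
$$
\rho^{-1/2}T_u\rho^{-1/2}=\sum_{a,j}p_aK_{aj}^u(-i/2)\,K_{aj}^u(-i/2)^*\le Cu^2e^{2u}I .
$$
Hence there is a constant $u_0\ge1$ such that, for $u\ge u_0$, we have $\Tr T_u\ge1/2$ and the density $R^u:=T_u/\Tr T_u$ satisfies
\begin{equation}\label{E:Ru}
\|R^u-R\|_1\le C\eta(u),\qquad R^u\le e^{3u}\rho .
\end{equation}
Now apply Lemma \ref{L:col} to $T_u$, and estimate the commutators by (iii) and by (ii) with $s=0$ and $s=-1$. Since $|\Tr T_u-1|\le C\eta(u)$, inequality (\ref{E:jen}) gives
\begin{equation}\label{E:SRu}
S(R^u\|\rho)\le C\eta(u)+C\eps ue^{(1-\tau)u}.
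\end{equation}

To return to $R$, split the integral (\ref{E:fr}) at $e^{-u}$ and $e^{3u}$. The first part is at most $e^{-u}$. In the second part use $F_R\le F_{R^u}+\frac12\|R-R^u\|_1$, which bounds it by $S(R^u\|\rho)+Cu\eta(u)$. In the third part write $\gamma=e^{3v}$ with $v\ge u$. Then $F_{R^v}(\gamma)=0$ by (\ref{E:Ru}), so $F_R(\gamma)\le C\eta(v)$. Together with (\ref{E:SRu}) this shows that
$$
S(R\|\rho)\le C\Big(\eps ue^{(1-\tau)u}+u\eta(u)+\int_u^\infty\eta(v)\,dv+e^{-u}\Big)\qquad(u\ge u_0).
$$
In case (a) take $u=u_0+\frac12\log(1/\eps)$. The right-hand side is then at most $C/u$. In case (b) take $u=u_0+\log(1/\eps)$. It is then at most $Cu\eps^{\theta\tau}\le C\eps^\kappa$.
\end{proof}

\section{The speed of convergence}

This section deals with the homogeneous case. We first identify the coefficient of $1/n$ in the situations where Theorem \ref{T:1} gives that order. For self-adjoint $A$ and $B$ let
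$$
\<A,B\>_\rho:=\int_0^\infty\Tr A(\rho+t)^{-1}B(\rho+t)^{-1}\,dt
=\Tr A\,\frac{d}{ds}\log(\rho+sB)\Big|_{s=0}
$$
be the Kubo--Mori inner product. It is the Hessian of $S(\cdot\|\rho)$ at $\rho$.

\begin{thm}\label{T:2}
In the homogeneous case assume (\ref{E:J}), let $\Phi_0$ act on at most $\ell$ sites, and suppose that one of the following holds:
\begin{itemize}
\item[(a)] the $h_X$ commute with each other,
\item[(b)] $\nu=1$ and $h_X=0$ for $\mathrm{diam}\,X>k$,
\item[(c)] $h_X=0$ for $|X|>k$, and $2k\beta J<1$.
\end{itemize}
Then
$$
S(R)-S(\sigma_0)=S(\sigma_0\|\rho)-\frac1{2n}\sum_{x\in\Lambda}\<\sigma_0-\rho,\sigma_x-\rho\>_\rho+O(n^{-3/2}),
$$
where the implied constant depends only on $d$, $\ell$, $\beta J$ and $k$.
\end{thm}

For a product state, the derivative of the logarithm in the direction $\sigma_x-\rho$ is supported at $x$. So only the term $x=0$ survives, in accordance with the identity of \cite{SGG}. For $\supp\rho_0\le\supp\rho_1$, relation (\ref{E:chp}) is thus refined to
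\begin{align*}
&S(R_n)-(n-1)S(\rho_1)-S(\rho_0)\\
&\qquad=S(\rho_0\|\rho_1)-\frac{\<\rho_0-\rho_1,\rho_0-\rho_1\>_{\rho_1}}{2n}+O(n^{-3/2}).
\end{align*}

The proof needs a remainder estimate that does not involve the dimension.

\begin{lemma}\label{L:tay}
Let $R$ and $\rho$ be densities with $\rho$ invertible. Put $\delta:=R-\rho$ and $Y:=\rho^{-1/2}\delta\rho^{-1/2}$. Then
$$
\Big|S(R\|\rho)-\frac12\<\delta,\delta\>_\rho\Big|\le\frac12\Tr\rho|Y|^3 .
$$
\end{lemma}

\begin{proof}
The continuous function $f(y):=\frac12(\|\delta-y\rho\|_1-|y|)$ vanishes for $y\le-1$ and for large $y$. Since $F_{\rho+s\delta}(1+sy)=sf(y)$, formula (\ref{E:fr}) gives
$$
S(\rho+s\delta\|\rho)=s^2\int_{-1}^\infty\frac{f(y)}{1+sy}\,dy\qquad(0<s\le1).
$$
Dividing by $s^2$ and letting $s\to0$, we find $\int f(y)\,dy=\frac12\<\delta,\delta\>_\rho$. The quantity to be estimated is therefore at most $\int_{-1}^\infty|y|f(y)(1+y)^{-1}dy$.

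For $y\ge0$ we have $\delta-y\rho\le\rho^{1/2}(Y-y)_+\rho^{1/2}$, so $f(y)\le\Tr\rho(Y-y)_+$. In the same way $f(y)\le\Tr\rho(y-Y)_+$ for $y<0$. Every eigenvalue $\lambda$ of $Y$ is at least $-1$, and $|\lambda-y|\le|\lambda|(1+y)$ for $y$ between $0$ and $\lambda$. Hence the integral of $|y|\,|\lambda-y|/(1+y)$ over that interval is at most $|\lambda|^3/2$. The spectral decomposition of $Y$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:2}]
By translation invariance $\<\delta,\delta\>_\rho=\frac1n\sum_x\<\sigma_0-\rho,\sigma_x-\rho\>_\rho$. In view of (\ref{E:ident}), Lemma \ref{L:tay} and H\"older's inequality, it suffices to prove that $\mu:=\Tr\rho Y^4\le Cn^{-2}$.

Put $M_{xj}:=K_{xj}(-i/2)=\rho^{-1/2}K_{xj}\rho^{1/2}$. Then
$$
Y=\frac1n\sum_xY_x,\qquad Y_x:=\rho^{-1/2}\sigma_x\rho^{-1/2}-I=\sum_jM_{xj}M_{xj}^*-I .
$$
Lemma \ref{L:an} gives $\|M_{xj}\|_\loc\le C$ and $\|Y_x\|_\loc\le C$. The $Y_x$ are the translates of $Y_0$, so $\|Y\|\le C$ and $\partial_y(Y)\le\partial(Y_0)/n\le C/n$ for every site $y$. By (\ref{E:comm}),
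\begin{equation}\label{E:MY}
\|[M_{xj}^*,Y]\|=\|[M_{xj},Y]\|\le\|M_{xj}\|_\loc\max_y\partial_y(Y)\le C/n .
\end{equation}

The moment is now estimated in the manner of Stein's method, cf.\ \cite{Ch}. From $\sum_jM_{xj}^*\rho M_{xj}=\rho$ we get $\Tr\rho Y_xB=\sum_j\Tr\rho M_{xj}[M_{xj}^*,B]$ for every $B$. In particular,
$$
\mu=\frac1n\sum_{x,j}\Tr\rho M_{xj}[M_{xj}^*,Y^3].
$$
Write $M:=M_{xj}$ and $D:=[M^*,Y]$. By (\ref{E:MY}),
\begin{align*}
M[M^*,Y^3]&=MDY^2+MYDY+MY^2D\\
&=(MD)Y^2+Y(MD)Y+Y^2(MD)+O(n^{-2})
\end{align*}
in norm. By the Schwarz inequality, the expectation in $\rho$ of each of the three terms has modulus at most $\|MD\|\sqrt\mu$. Hence $\mu\le Cn^{-1}\sqrt\mu+Cn^{-2}$, which implies $\mu\le Cn^{-2}$.
\end{proof}

Next we show that the order $1/n$ can fail, and that an exponent of order $1/\beta$ in Theorem \ref{T:1}(b) is best possible. Let $\bC^3$ have the basis $|0\>,|1\>,|2\>$, and put
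$$
N:=|1\>\<1|,\qquad Q:=(|0\>+|1\>)(\<0|+\<1|).
$$
On $\Lambda=(\bZ/L\bZ)^2$ consider
\begin{equation}\label{E:model}
H:=\sum_{(x,y)}N_xQ_y ,
\end{equation}
where the sum is over ordered pairs of neighbours. Condition (\ref{E:J}) holds with $J=32$, and $k=2$. Let $\Phi_0$ be conjugation by the unitary $U$ at the origin which exchanges $|0\>$ and $|1\>$ and fixes $|2\>$.

\begin{thm}\label{T:3}
There is an absolute constant $c$ with the following property. For the model (\ref{E:model}) with this perturbation, and for every $\beta\ge c$,
$$
S(R\|\rho)\ge n^{-c/\beta}
$$
holds for all sufficiently large $L$.
\end{thm}

One flipped spin can grow into a cluster of 1's in very many ways, and this gives $\sigma_0$ a heavy high-energy tail. This mechanism was discovered by Bouch \cite{Bo} in his work on complex time singularities, see also Tasaki \cite{Ta}. The following count is a variant of their bounds for lattice trees. Call an ordering of a square in $\bZ^2$ a \emph{growth order} if it begins with the lower left corner and every other site has an earlier neighbour.

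\begin{lemma}\label{L:grow}
A square with $m=4^j$ sites has at least $(\alpha m)^m$ growth orders, where $\alpha:=e^{-7}$.
\end{lemma}

\begin{proof}
Let $g_j$ be the proportion of growth orders among all orderings, so that $g_0=1$. Put $s:=2^j$ and divide $\{0,\dots,2s-1\}^2$ into four squares of side $s$. A proportion $g_j^4$ of its orderings induce growth orders on all four. Let $B$ be the union of the segments joining $(0,s)$, $(0,0)$, $(s,0)$ and $(s,s)$ in turn. It has $3s+1\le4s$ sites and contains the four lower left corners.

In any of these orderings move the sites of $B$ to the front, in a fixed order that starts at $(0,0)$ and keeps them connected. The result is a growth order of the large square. It determines the original ordering once the old positions of the sites of $B$ are known. Therefore $g_{j+1}\ge g_j^4\,(4^{j+1})^{-4s}$, that is,
$$
-4^{-j-1}\log g_{j+1}\le-4^{-j}\log g_j+(j+1)2^{-j}\log4 .
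$$
The last terms add up to $4\log4<6$. So $g_j\ge e^{-6m}$, and $m!\ge(m/e)^m$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:3}]
Let $P$ be a projection, let $P_x$ be its translates, and put $B:=I+\sum_xP_x$. Monotonicity of the relative entropy under the measurement of $B$ and Jensen's inequality give $S(R\|\rho)\ge\Tr R\log B-\log\Tr\rho B$. The logarithm is operator monotone, so $\log B\ge P_x\log2$ for every $x$. It follows that
\begin{equation}\label{E:test}
S(R\|\rho)\ge(\log2)\,\Tr\sigma_0P-n\,\Tr\rho P .
\end{equation}

To construct $P$, let $\Gamma:=\{0,\dots,s-1\}^2$ and $m:=s^2$, where $s$ is a power of 2, $s+2\le L$ and $\alpha m\ge2$. Let $\Gamma'$ consist of the $4s$ sites outside $\Gamma$ that have a neighbour in $\Gamma$, and let $\Gamma''$ be the rest of $\Lambda$. Denote by $H_\Gamma$ and $H_{\Gamma''}$ the sums of the terms of (\ref{E:model}) inside $\Gamma$ and $\Gamma''$. Let $Z_\Gamma$ and $Z_{\Gamma''}$ be their partition functions, $Z$ that of $H$, and $\rho_\Gamma:=e^{-\beta H_\Gamma}/Z_\Gamma$.

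Let $V$ project onto the vectors in which all sites of $\Gamma'$ are in the state $|2\>$. Both $N$ and $Q$ annihilate $|2\>$. So $V$ commutes with $H$, and $HV=(H_\Gamma+H_{\Gamma''})V$. For $A$ supported in $\Gamma$ this gives
$$
\Tr\rho VA=w\,\Tr\rho_\Gamma A,\qquad w:=Z_\Gamma Z_{\Gamma''}/Z=\Tr\rho V\le1 .
$$
All terms of $H$ are positive, so $H\ge H_\Gamma+H_{\Gamma''}$ and $w\ge3^{-4s}\ge3^{-4m}$. Also $0\le H_\Gamma\le8m$ and $H_\Gamma|0\dots0\>=0$. Hence $1\le Z_\Gamma\le3^m$ and $\rho_\Gamma\ge3^{-m}|0\dots0\>\<0\dots0|$.

Let $\Pi$ be the spectral projection of $H_\Gamma$ for $[\alpha m,\infty)$. Put $P:=V\Pi$ and $\psi:=U|0\dots0\>$. The above estimates show that
\begin{equation}\label{E:P}
\Tr\rho P\le3^me^{-\alpha\beta m},\qquad\Tr\sigma_0P\ge3^{-5m}\|\Pi\psi\|^2 .
\end{equation}
In the product basis all entries of $H_\Gamma$ are non-negative. An entry that turns a 0 adjacent to a 1 into a 1 is at least one. So each growth order of $\Gamma$ contributes at least one to $\<1\dots1|H_\Gamma^{m-1}\psi\>$. By Lemma \ref{L:grow},
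$$
(\alpha m)^m\le\|H_\Gamma^{m-1}\psi\|\le(\alpha m)^{m-1}+(8m)^{m-1}\|\Pi\psi\| .
$$
As $\alpha m\ge2$, we get $\|\Pi\psi\|\ge(\alpha/8)^m$. Since $5\log3+2\log(8/\alpha)<24$, the second bound in (\ref{E:P}) gives $\Tr\sigma_0P\ge e^{-24m}$.

Now put $c:=200/\alpha$, fix $\beta\ge c$, and let $m$ be the least power of 4 with $\alpha\beta m\ge2\log(2n)$. For large $L$ the requirements $s+2\le L$ and $\alpha m\ge2$ are met, and $m\le8\log(2n)/(\alpha\beta)$. Moreover,
$$
n\,\Tr\rho P\le\tfrac12\,3^me^{-\alpha\beta m/2}\le\tfrac12\,e^{-24m}.
$$
Inequality (\ref{E:test}) yields
$$
S(R\|\rho)\ge\big(\log2-\tfrac12\big)e^{-24m}\ge\big(\log2-\tfrac12\big)(2n)^{-192/(\alpha\beta)},
$$
which exceeds $n^{-c/\beta}$ for large $n$.
\end{proof}

The proof also shows that $\|\rho^{-1/2}\sigma_0\rho^{-1/2}\|\ge\Tr\sigma_0P/\Tr\rho P\ge2n$ for large $L$. So the boundedness used in the heuristic argument of \cite{Di} fails in this model, although (\ref{E:conj}) holds. Theorems \ref{T:1}(b) and \ref{T:3} determine the worst-case exponent at low temperature up to a constant factor. We have not determined that factor.

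\section{Consequences for capacity per unit cost}

As observed in \cite{CHP} for product states, the left-hand side of (\ref{E:ident}) is a Holevo quantity. It belongs to the classical-quantum channel $a\mapsto\sigma_a$ with the input distribution $(p_a)$. Suppose that the letters are written into the reservoir by local unitaries, and that the cost of $a$ is the work $W_a:=\Tr H(\sigma_a-\rho)$. With $\overline W:=\sum_ap_aW_a$, the Holevo quantity equals
$$
\beta\overline W-S(R\|\rho).
$$
So the Holevo quantity per unit of work never exceeds $\beta$. By Theorem \ref{T:1} it tends to $\beta$ whenever $d,\ell,\beta,J$ are fixed, $\eps\to0$, and $\overline W$ stays away from zero. This statement concerns the Holevo quantity of a single copy of a correlated system. For coding theorems per unit cost with many independent channel uses, see \cite{Ve,CHP,DPW}.

Consider finally the memoryless channel $0\mapsto\rho_0$, $1\mapsto\rho_1$, where a word costs as much as the number of its zeros. Theorem 3 of \cite{CHP} extends (\ref{E:chp}) to uniform distributions on certain sets $A_n\subset\{0,1\}^n$. Their words have at most $\ell$ zeros, and the mean cost and $\log|A_n|/\log n$ must have the same positive limit. When the relative entropy is finite, the requirement on $|A_n|$ can be replaced by a necessary and sufficient condition.

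\begin{thm}\label{T:4}
Let $\rho_0\ne\rho_1$ and $\supp\rho_0\le\supp\rho_1$. For each $n$ take any distribution on the words in $\{0,1\}^n$ with at most $\ell$ zeros. Let $I_n$ be its Holevo quantity, $c_n$ its mean cost, and $\eps_n:=\max_i\mathrm{Prob}(x_i=0)$. Then
$$
\tfrac12\|\rho_0-\rho_1\|_1^2\,\eps_n^2\le c_nS(\rho_0\|\rho_1)-I_n\le C\eps_n ,
$$
where $C$ depends only on $\rho_1$ and $\ell$. In particular, $I_n-c_nS(\rho_0\|\rho_1)\to0$ if and only if $\eps_n\to0$.
\end{thm}

\begin{proof}
Restrict to the support of $\rho_1$ and regard $\rho_1^{\ot n}$ as a Gibbs state with one-site terms. Associate with each word the channel that prepares $\rho_0$ at the positions of its zeros. By (\ref{E:ident}), the middle expression is $S(R\|\rho_1^{\ot n})$. The upper bound is Theorem \ref{T:1}(c). At a position where the maximum defining $\eps_n$ is attained, the marginal of $R$ is $\rho_1+\eps_n(\rho_0-\rho_1)$. Monotonicity of the relative entropy and Pinsker's inequality give the lower bound.
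\end{proof}

The hypotheses of \cite{CHP} do imply $\eps_n\to0$. Indeed, subadditivity of the Shannon entropy and concavity of the binary entropy $h_2$ give
$$
\log|A_n|\le\log2+(n-1)\,h_2\Big(\frac{c_n-\eps_n}{n-1}\Big)\le(c_n-\eps_n)\log n+1+\log2 .
$$

The case $S(\rho_0\|\rho_1)=+\infty$ follows as well. Replacing $\rho_i$ by $(1-t)\rho_i+tI/d$ amounts to applying a channel at each site, so it cannot increase $I_n$. The relative entropy of the new pair is finite and tends to $+\infty$ as $t\to0$. Theorem \ref{T:4} therefore gives $I_n\to\infty$ whenever $\eps_n\to0$ and $\liminf c_n>0$. Thus all three theorems of \cite{CHP} are consequences of Theorem \ref{T:1}.

\end{document}
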